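# Communication via Sensing: Capacity Upper Bounds with Guaranteed Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract—** In communication via sensing, a device moves on a finite, strongly connected state graph under an average cost constraint, and a receiver observes its state through a discrete memoryless channel. Kazemi, Duman and Gündüz bounded the capacity $C$ by an optimization over cycles, using a test distribution of unit memory. We first show that memory $m$ leaves a gap of at most $\log|\mathcal S|/(m+1)$, where $\mathcal S$ is the state set, and that this worst-case gap is sharp. Our main result is a cycle bound over variable-length segments. If the costs are integers, and they and the alphabet sizes are at most $n$, a randomized algorithm based on this bound returns, with high probability, a value between $C$ and $(1+\epsilon)C+1/n$. It takes $\exp((\epsilon^{-1}\log n)^{O(1)})$ operations at every noise level. Markov test distributions can need $2^{\Omega(n/\log n)}$ parameters for the same guarantee. Finally, when the capacity vanishes at the minimum cost, we find its exact leading term near that cost.

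## I. Introduction

A device without a transmitter can convey data by changing an attribute, such as its position, that a remote sensor tracks. Kazemi, Duman and Gündüz [1] modeled this as a noisy channel with a graph constraint and a cost constraint. They derived a single-letter upper bound on its capacity and found it numerically tight in a two-state example. Is there a bound of this kind that is provably within a small percentage of the capacity in general, and how hard is it to evaluate?

For noiseless sensing, the capacity is known both without [2] and with [3] a cost constraint. For noisy sensing, Vontobel and Arnold [4] introduced dual bounds with Markov test distributions. Thangaraj [5] obtained closed forms by balancing cycle metrics, and Huleihel *et al.* [6] allowed test distributions driven by a finite graph. Mohanan [7] recently studied the effect of the test memory at small erasure probabilities.

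Markov inputs approach the capacity of intersymbol interference channels [8], and classical block arguments give additive guarantees at a complexity exponential in the inverse accuracy [9, Sec. 4.6]. A slow device, a coarse sensor or a tight budget makes the capacity $C$ small, and a fixed *relative* accuracy then costs time exponential in $1/C$ by this route. We know of no earlier general method that avoids this.

In this paper, we prove three results for finite alphabets and strongly connected graphs.

- The memory-$m$ version of the bound of [1] is within $\log|\mathcal S|/(m+1)$ of the capacity, and this is sharp (Theorem 1).
- A new cycle bound (Theorem 2) lies between $C$ and $(1+\epsilon)C+1/n$ for suitable test distributions. When the alphabet sizes and integer costs are at most $n$, these can be found, and the bound evaluated, in randomized quasi-polynomial time for each fixed $\epsilon$ (Theorem 3). This is our main result.
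- If the capacity vanishes at the minimum cost, its leading term there is given exactly by a cycle formula (Theorem 4).

Theorem 1 adapts the block argument of [9]. Theorem 3 borrows mixtures over covers [10], the greedy construction of mixtures [11], and sparse sampling followed by best responses [12], [13]. The linear case of Theorem 4 follows Verdú's argument [14]. Its logarithmic case is related to hidden Markov chains with rare transitions [15].

Section II gives the model. Section III derives the bounds, and Section IV shows how to compute the new one. Section V treats low costs, Section VI gives an example, and Section VII concludes.

## II. System Model

The device moves on a strongly connected directed graph with finite vertex set $\mathcal S$. Parallel edges are pruned as in [1]. The edge from $s$ to $s'$ costs $k(s'|s)\ge0$, and states are sensed through a memoryless channel $W$ with finite output alphabet $\mathcal Y$. A walk $s=(s_0,\dots,s_\ell)$ has length $\ell$ and output law $W_s=\prod_{t=1}^{\ell}W(\cdot|s_t)$. Logarithms are natural, and $h$ is the binary entropy function.

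Let $\Gamma_{\min}$ be the least mean cost of a cycle, and fix a budget $\Gamma>\Gamma_{\min}$. Let $C_N$ be the maximum of $I(S^N;Y^N)$ over random walks from a given initial state with expected cost at most $N\Gamma$. The capacity is $C=C(\Gamma)=\lim C_N/N$.

For a stationary law $\mu$ on walks, let $k(\mu)$ be its mean cost and put $I_\ell(\mu)=I(S^\ell;Y^\ell)$. The increments
$$
I_{m+1}-I_m=I(S_{m+1};Y_{m+1}|Y^m)=I_1-I(Y_{m+1};Y^m) \tag{1}
$$
are nonincreasing in $m$. Their limit $I(\mu)=\inf_\ell I_\ell(\mu)/\ell$ is concave and upper semicontinuous in $\mu$. We use the standard formula
$$
C(\Gamma)=\max\{I(\mu):k(\mu)\le\Gamma\}. \tag{2}
$$
For "$\le$", average the windows of an optimal $N$-letter input and take a weak limit $\mu$. Subadditivity and concavity give $\limsup C_N/N\le I_\ell(\mu)/\ell$ for every $\ell$. For "$\ge$", condition on the first state of $\mu$ and reach it in at most $|\mathcal S|$ steps. The $O(1)$ excess cost is removed by following a cheapest cycle with probability $O(1/N)$. These changes lose $O(1)$ nats.

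## III. Upper Bounds on the Capacity

### A. Markov Test Distributions

For $m\ge1$, define
$$
U_m=\inf_q\ \max_{\mu:\,k(\mu)\le\Gamma}\ \mathbb E_\mu\, D\big(W(\cdot|S_{m+1})\,\|\,q(\cdot|Y^m)\big),
$$
where $q$ ranges over positive transition kernels of memory $m$. The $(m+1)$-state marginals of stationary laws are the unit circulations on the graph of $m$-state windows. The inner maximum is therefore a linear program over cycle weights, and $U_1$ is the bound of [1, Sec. III-C].

**Theorem 1.** *For every $m\ge1$,*
$$
C\le U_{m+1}\le U_m\le C+\frac{\log|\mathcal S|}{m+1}.
$$
*For each $m$, the last term cannot be multiplied by any universal constant smaller than one.*

*Proof.* The objective is linear in $\mu$ and convex in $q$. Sion's minimax theorem [16] gives
$$
U_m=\max_{k(\mu)\le\Gamma}\,[I_{m+1}(\mu)-I_m(\mu)]. \tag{3}
$$
The first two inequalities follow from (1) and (2).

Let $\mu$ attain (3) and put $\ell=m+1$, so that $I_\ell(\mu)\ge\ell U_m$. Generate a process in blocks of length $\ell$. Draw the initial state from $\mu$, and draw each block from $\mu(S_1^\ell|S_0)$ given the state that precedes it. Every block, together with that state, has the same law as under $\mu$. Hence the mean cost is unchanged.

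The outputs of a block depend on earlier outputs only through one state. Each block thus adds
$$
I_\ell(\mu)-I(Y_{\rm block};Y_{\rm past})\ge \ell U_m-\log|\mathcal S|
$$
to the mutual information. A uniform random shift makes the process stationary without reducing its rate, and (2) gives the third inequality.

For sharpness, let the states be the polynomials of degree at most $m$ over a field of size $b$. Take the complete graph, with free loops and all other edges of cost one. In state $s$, the output is $(X,s(X))$ for a fresh uniform field element $X$. A constant, uniformly chosen state gives
$$
U_m\ge(1-1/b)^m\log b=(1-1/b)^m\,\frac{\log|\mathcal S|}{m+1}.
$$
For $\Gamma\le1/2$, the input entropy gives $C\le h(\Gamma)+\Gamma\log|\mathcal S|$. Let $\Gamma\to0$ and then $b\to\infty$. ∎

### B. Segment Upper Bound

We now cut a walk according to how much information its pieces could carry.

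Fix positive integers $L$ and $r$. The *type* $\theta$ of a walk consists of its first state, its last state, its length $\ell_\theta$ and its total cost $k_\theta$. Let $\Theta$ be the set of types with $1\le\ell_\theta\le L$, and let $\mathcal A_\theta$ be the class of walks of type $\theta$. For walks of equal length, put
$$
d(s,s')=\sum_{t\ge1}\sum_y\Big(\sqrt{W(y|s_t)}-\sqrt{W(y|s'_t)}\Big)^2 .
$$
A class, and each walk in it, is *$\delta$-thin* if $d\le\delta$ for all pairs in the class. Otherwise it is *$\delta$-thick*. Single edges are thin.

A walk of length at most $L$ can be parsed by repeatedly removing its shortest thick prefix. Each removed piece is a thin walk followed by one edge, and the remainder is thin or empty. A walk that yields $j$ thick pieces is therefore a concatenation of at most $2j+1$ thin walks.

Let $\mathcal B_\theta\subseteq\mathcal A_\theta$ consist of the concatenations of at most $2r$ walks that are $1$-thin. The *segment graph* has vertex set $\mathcal S$ and one edge for each $\theta$ with $\mathcal B_\theta\neq\emptyset$. By the minimax formula for capacity, the channel with input set $\mathcal B_\theta$ has capacity
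$$
\kappa_\theta=\min_Q\max_{s\in\mathcal B_\theta}D(W_s\|Q).
$$
For branch metrics $w=(w_\theta)$, define
$$
\Phi(w)=\max_x\Big\{\sum_\theta x_\theta w_\theta:\ \sum_\theta x_\theta\ell_\theta=1,\ \ \sum_\theta x_\theta k_\theta\le\Gamma\Big\}, \tag{4}
$$
where $x$ ranges over the nonnegative circulations on the segment graph. Decomposing $x$ into cycles turns (4) into the cycle program of [1] on this graph.

**Theorem 2.** *Choose any test distributions $Q_\theta$ and any numbers $w_\theta\ge\max_{s\in\mathcal B_\theta}D(W_s\|Q_\theta)$. Let $A\ge0$, $\lambda\ge A+\log|\Theta|$ and $r>5\lambda$. Then*
$$
C\le C_{\rm seg}:=\frac{\Phi(w-A)+\lambda/L}{1-5\lambda/r}. \tag{5}
$$
*If also $w_\theta\le\kappa_\theta+A$ for all $\theta$, then*
$$
C_{\rm seg}\le\frac{C+\lambda/L}{1-5\lambda/r}. \tag{6}
$$

*Proof.* Suppose that each $\mathcal A_\theta$ carries an input law with mutual information $i_\theta$. Then every $x$ feasible in (4) satisfies
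$$
\sum_\theta x_\theta i_\theta\le C. \tag{7}
$$
To see this, decompose $x$ into cycles. Traverse each cycle periodically, fill its edges independently, and apply a uniform shift. Mixing the resulting stationary laws gives (7), by (2) and concavity. In particular $\Phi(\kappa)\le C$, which proves (6).

For (5), parse an optimal $N$-letter input into segments. A segment ends when it contains $r$ successive $1$-thick pieces or reaches length $L$, whichever happens first. Every segment, including a final incomplete one, lies in the set $\mathcal B_\theta$ of its type.

Let $Z$ be the list of segment types, and let $\nu_\theta$ be the expected number of occurrences of $\theta$. The lengths in a list sum to $N$, so no list is a prefix of another. Hence $H(Z)\le\sum\nu_\theta\log|\Theta|$, and
$$
C_N\le H(Z)+I(S^N;Y^N|Z)\le\sum_\theta\nu_\theta(\log|\Theta|+\kappa_\theta).
$$
Any limit point $x$ of $\nu/N$ is feasible in (4). Since $\kappa_\theta\le w_\theta$,
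$$
C\le\Phi(w-A)+\lambda\sum_\theta x_\theta. \tag{8}
$$

Types of length $L$ contribute at most $1/L$ to $\sum x_\theta$. If $\ell_\theta<L$ and $x_\theta>0$, then $\mathcal A_\theta$ contains a walk made of $r$ thick pieces. Replace each piece, independently and uniformly, by one of two members of its class with $d>1$. The walk remains in $\mathcal A_\theta$.

The two output laws of a piece have Bhattacharyya coefficient at most $e^{-d/2}<e^{-1/2}$. Mutual information is at least the cutoff rate of the same input, so each piece carries at least $-\log\frac{1+e^{-1/2}}2>\frac15$ nats. Applying (7) with $i_\theta\ge r/5$ for these types gives
$$
\sum_\theta x_\theta\le\frac1L+\frac{5C}{r}.
$$
Substitution in (8) proves (5). ∎

## IV. Computing the Segment Bound

A thin class can contain exponentially many walks with different output laws, so the branch metrics cannot be found efficiently by enumeration. In this section, we approximate them within an absolute constant. We count real arithmetic operations, comparisons, square roots, logarithms and draws from a row of $W$. All implied constants in this section are absolute.

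**Theorem 3.** *Let $n\ge3$ be an integer and $0<\epsilon\le1$. Suppose that $|\mathcal S|,|\mathcal Y|\le n$ and that the costs are integers in $[0,n]$. For every $W$ and every $\Gamma>\Gamma_{\min}$, a randomized algorithm using $\exp((\epsilon^{-1}\log n)^{O(1)})$ operations returns a number $\hat C$ such that, with probability at least $1-2^{-n}$,*
$$
C(\Gamma)\le\hat C\le(1+\epsilon)\,C(\Gamma)+\frac1n .
$$

In particular, taking $n\ge1/(\epsilon C)$ gives relative error at most $2\epsilon$.

### A. Preliminaries

We may assume that $n$ exceeds any fixed constant. Put $B=\epsilon^{-1}\log n$, and call a quantity *moderate* if it is at most $\exp(B^{O(1)})$.

Replace each output by a uniform symbol with probability $n^{-2}$. This does not increase the capacity. By Fano's inequality, it decreases the capacity by at most $h(n^{-2})+n^{-2}\log n\le1/(2n)$. We work with the modified channel, whose entries are at least $n^{-3}$, and add $1/(2n)$ to the final answer.

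Set $L=n^2$, so that $|\Theta|\le n^8$, and take
$$
A=60,\qquad \lambda=A+8\log n,\qquad r=\lceil10\lambda/\epsilon\rceil .
$$
The right side of (6) is then at most $(1+\epsilon)C+1/(2n)$. Program (4) has polynomial size and an integer constraint matrix with polynomially bounded entries, so it is solvable in polynomially many operations [17]. It remains to find, for each $\theta$, a test distribution $Q_\theta$ and a number $w_\theta$ with
$$
\max_{s\in\mathcal B_\theta}D(W_s\|Q_\theta)\le w_\theta\le\kappa_\theta+60. \tag{9}
$$

Any function of the form $\sum_t\phi_t(s_t)$ can be maximized over a class in polynomial time, by dynamic programming on the time, state and accumulated cost. The same method applied to pairs of walks decides whether a class is thin.

Fix $\theta$. A *skeleton* $z$ is a list of at most $2r$ classes that are $1$-thin and concatenate to type $\theta$. Let $\mathcal P_z$ be the product of these classes, and let $\mathcal Z$ be the set of skeletons. Then $\mathcal B_\theta=\bigcup_z\mathcal P_z$ and $\log|\mathcal Z|=O(B^2)$. Let $R_z$ be the output law of one fixed member of $\mathcal P_z$.

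For $s\in\mathcal P_z$, put $\imath=\log(W_s/R_z)$. For $0<x\le n^3$, considering $x\le4$ and $x>4$ separately gives
$$
x\log x-x+1\le O(\log n)(\sqrt x-1)^2,\qquad x\log^2x\le O(\log^2n)(\sqrt x-1)^2 .
$$
Since $d\le2r$ on $\mathcal P_z$, the variable $\imath$ has mean $O(r\log n)$ and variance $O(r\log^2n)$ under $W_s$. We can therefore fix an integer $\Lambda=O(B^4)$ that exceeds $4$, $\log|\mathcal Z|$ and all the second moments $\mathbb E_{W_s}\imath^2$. The inequality $(x-a)^+\le x^2/(4a)$ yields
$$
\mathbb E_{W_s}(\imath-\Lambda/2)^+\le\tfrac12 . \tag{10}
$$

### B. Linearizing Thin Classes

Consider $\delta$-thin classes $\mathcal A_1,\dots,\mathcal A_K$. Let $V_i=\prod_tV_{i,t}$ be the output law of one member of $\mathcal A_i$. For $s\in\mathcal A_i$, define the signed measure
$$
\widetilde W_s(y)=V_i(y)\Big(1+\sum_tf_t\Big),\qquad f_t=\frac{W(y_t|s_t)}{V_{i,t}(y_t)}-1 .
$$
It has total mass one, and each term depends on only one state of $s$.

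**Lemma 1.** *If $K\delta^{3/2}\le1$, then for all choices of $s^{(i)}\in\mathcal A_i$,*
$$
\Big\|\bigotimes_i\widetilde W_{s^{(i)}}-\bigotimes_iW_{s^{(i)}}\Big\|_1=O\big(\sqrt{K\delta^{3/2}}\big).
$$

*Proof.* Put $\psi(x)=\min(x^2,|x|)$. Let $\xi_j$ be independent centered variables with $\sum\mathbb E\psi(\xi_j)\le\eta=O(1)$. Split $\xi_j=\xi'_j+\xi''_j$ by centering its parts on $\{|\xi_j|\le1\}$ and $\{|\xi_j|>1\}$. Then $\sum\mathbb E\xi_j'^2\le\eta$ and $\sum\mathbb E|\xi_j''|\le2\eta$. Expanding the product gives
$$
\prod_j(1+\xi_j)=1+\sum_j\xi_j+\Delta_2+\Delta_1,
$$
where $\Delta_2=\prod(1+\xi'_j)-1-\sum\xi'_j$ and
$$
\Delta_1=\sum_j\xi''_j\Big(\prod_{l\ne j}(1+\xi'_l)-1\Big)+\sum_{|I|\ge2}\ \prod_{j\in I}\xi''_j\prod_{l\notin I}(1+\xi'_l).
$$
Independence and orthogonality give
$$
\begin{aligned}
\mathbb E\Delta_2^2&\le e^\eta-1-\eta=O(\eta^2),\\
\mathbb E|\Delta_1|&\le2\eta\sqrt{e^\eta-1}+e^{\eta/2}(e^{2\eta}-1-2\eta)=O(\eta^{3/2}).
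\end{aligned} \tag{11}
$$
Since $\mathbb E|\sum\xi_j|\le\sqrt\eta+2\eta$, it also follows that
$$
\mathbb E\Big|\prod_j(1+\xi_j)-1\Big|=O(\sqrt\eta). \tag{12}
$$

First apply (11) to the variables $f_t$ under $V_i$. We may take $\eta=6\delta$, because $\psi(f)\le6(\sqrt{1+f}-1)^2$ for $f\ge-1$. Put $X=W_s/V_i=\prod(1+f_t)$. The variable
$$
\zeta=\widetilde W_s/W_s-1=-(\Delta_1+\Delta_2)/X
$$
is centered under $W_s$, and
$$
\mathbb E_{W_s}\psi(\zeta)=\mathbb E_{V_i}\min\big\{(\Delta_1+\Delta_2)^2/X,\ |\Delta_1+\Delta_2|\big\}.
$$
On $\{X\ge1/4\}$, the integrand is at most $16\Delta_2^2+8|\Delta_1|$. The complementary event has probability at most $4\,\mathbb E_{V_i}(\sqrt X-1)^2\le4\delta$, so it contributes at most $2\sqrt\delta\,(\mathbb E\Delta_2^2)^{1/2}+\mathbb E|\Delta_1|$. Hence $\mathbb E_{W_s}\psi(\zeta)=O(\delta^{3/2})$.

Finally, apply (12) to the $K$ variables $\zeta$, which are independent under $\bigotimes_iW_{s^{(i)}}$. ∎

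### C. Maximizing the Branch Metric

Put $G_0=|\mathcal Z|^{-1}\sum_zR_z$. For a positive measure $G$, write $F_G(s)=\mathbb E_{W_s}\log(W_s/G)$.

**Lemma 2.** *Let $G\ge G_0$ have mass at most two, and let it be given as a positive combination of moderately many laws $W_s$. In moderate time, one can find a walk $\hat s\in\mathcal B_\theta$ and a number $\hat v$ such that both $F_G(\hat s)$ and $\hat v$ are within $18$ of $\max_{\mathcal B_\theta}F_G$. The failure probability can be made at most $e^{-M_0}$ for any prescribed moderate $M_0$.*

*Proof.* We treat each skeleton $z$ separately.

*Step 1: Truncation.* The function $g=\max\{\log(R_z/G),-\Lambda\}$ satisfies $|g|\le\Lambda$. For $s\in\mathcal P_z$, inequality (10) and $x^+\le e^x$ give
$$
\mathbb E_{W_s}\Big(\log\frac G{R_z}-\Lambda\Big)^+\le\mathbb E_{W_s}\Big(\log\frac G{W_s}-\frac\Lambda2\Big)^++\frac12\le2e^{-\Lambda/2}+\frac12\le1.
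$$
Thus $F_G(s)$ is within one of $D(W_s\|R_z)+\mathbb E_{W_s}g$.

*Step 2: Refinement.* Let $\delta=c\,r^{-2}\Lambda^{-4}$ for a small absolute constant $c>0$. Suppose that a $1$-thin walk contains $j\ge1$ disjoint $\delta$-thick pieces. Substituting a most distant pair into every piece produces two members of its class with $d>j\delta$. Hence $j<1/\delta$.

By the parsing rule, $\mathcal P_z$ is a union of products $\mathcal A_1\times\dots\times\mathcal A_K$ of $\delta$-thin classes, with $K\le6r/\delta$. These products correspond to lists of types that refine $z$, so they can be listed in moderate time. Fix one of them. For small $c$, the error in Lemma 1 is at most $1/\Lambda$. In particular, $\prod_i\|\widetilde W_{s^{(i)}}\|_1\le2$.

*Step 3: Sampling.* For each $i$, draw independent samples $y_i^1,\dots,y_i^M$ from $V_i$. For $s=(s^{(1)},\dots,s^{(K)})$, define
$$
a_i(j)=\frac{\widetilde W_{s^{(i)}}(y_i^j)}{M\,V_i(y_i^j)},\qquad
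\hat F(s)=D(W_s\|R_z)+\sum_{j_1,\dots,j_K}g(y_1^{j_1},\dots,y_K^{j_K})\prod_ia_i(j_i).
$$
The expectation of the last sum is the integral of $g$ against $\bigotimes_i\widetilde W_{s^{(i)}}$, which is within one of $\mathbb E_{W_s}g$. Also, $\mathbb E\|a_i\|_1=\|\widetilde W_{s^{(i)}}\|_1\ge1$.

We have $|Ma_i(j)|\le1+Ln^3\le n^6$. Changing one sample therefore changes $\hat F(s)$ by at most $2\Lambda n^{6K}/M$, and $\|a_i\|_1$ by at most $n^6/M$. Apply the bounded differences inequality, with a union bound over all products and over the at most $n^L$ walks in each. For a moderate $M$, except with probability $e^{-M_0}$, all these walks satisfy
$$
|\hat F(s)-F_G(s)|\le3,\qquad \|a_i\|_1\le(1+1/K)\|\widetilde W_{s^{(i)}}\|_1 . \tag{13}
$$
On this event, the product of the norms $\|a_i\|_1$ over any set of indices is at most $2e<6$.

*Step 4: Lists of best responses.* Fix all blocks except block $i$. Up to a constant, $\hat F$ equals that block's part of $D(W_s\|R_z)$ plus $\langle a_i,v\rangle$ for some $v\in\mathbb R^M$. By the norm bound, $v$ lies in the convex hull of the at most $2M^{K-1}$ vectors
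$$
\Big(\pm6\,g(y_1^{j_1},\dots,y_i^{j},\dots,y_K^{j_K})\Big)_{j=1}^M .
$$
Sample from this convex combination. Hoeffding's inequality and a union bound over the $M$ coordinates show that some average $v'$ of $u=O(K^2\Lambda^2\log M)$ of these vectors satisfies $\|v-v'\|_\infty\le1/K$.

For every average $v'$ of $u$ such vectors, maximize over $\mathcal A_i$ with $v'$ in place of $v$. By the definition of $\widetilde W$, the objective is a constant plus a sum $\sum_t\phi_t(s_t)$, so dynamic programming applies. Collect the maximizers in a list $\mathcal L_i$. This list has at most $(2M^K)^u$ members and does not depend on the other blocks. For every choice of those blocks, it contains a response within $12/K$ of the best one.

Start from a maximizer of $\hat F$ and replace its blocks, one at a time, by such responses. This shows that $\mathcal L_1\times\dots\times\mathcal L_K$ contains a walk within $12$ of the maximum. Since $K$, $u$ and $\log M$ are all $B^{O(1)}$, this set can be searched exhaustively in moderate time.

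Return the largest value of $\hat F$ found over all skeletons and products, together with its walk. By (13), the loss is at most $3+12+3=18$. ∎

### D. Constructing the Test Distributions

*Proof of Theorem 3.* Let $J=|\mathcal Z|\,3^\Lambda$, which is moderate. For $j=1,\dots,J$, apply Lemma 2 to $G_{j-1}$ with fresh samples. Call the resulting walk $s^j$, and set
$$
G_j=G_{j-1}+W_{s^j}/J .
$$
Put $F^*=\max_{\mathcal B_\theta}F_{G_J}$. The measures $G_j$ increase with $j$, so $F^*\le F_{G_{j-1}}(s^j)+18$. If $s^j\in\mathcal P_z$, then $JG_{j-1}\ge e^\Lambda R_z$, and (10) gives
$$
F_{G_{j-1}}(s^j)-F_{G_j}(s^j)\le\mathbb E_{W_{s^j}}\log(1+e^{\imath-\Lambda})\le\log2+\tfrac12 .
$$
Therefore $F^*\le F_{G_j}(s^j)+20$ for every $j$.

Let $\overline W=J^{-1}\sum_jW_{s^j}$. Comparing a right Riemann sum with its integral gives, for every $y$,
$$
\sum_j\frac{W_{s^j}(y)}J\log G_j(y)\ge\int_0^{\overline W(y)}\log x\,dx=\overline W(y)\log\overline W(y)-\overline W(y).
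$$
Summing over $y$, we obtain
$$
\frac1J\sum_jF_{G_j}(s^j)\le\frac1J\sum_jD(W_{s^j}\|\overline W)+1\le\kappa_\theta+1 .
$$
The last step holds because the average divergence is the mutual information of an input on $\mathcal B_\theta$. Thus $F^*\le\kappa_\theta+21$.

The probability distribution $Q_\theta=G_J/2$ has branch metric $F^*+\log2$. One more application of Lemma 2 gives $\hat v$ within $18$ of $F^*$, and $w_\theta=\hat v+19$ satisfies (9).

Lemma 2 is used moderately many times over all types. A moderate $M_0$ therefore makes the total failure probability at most $2^{-n}$. By Theorem 2 and Section IV-A, the output $\hat C=C_{\rm seg}+1/(2n)$ has the stated property. ∎

## V. The Low-Cost Limit

We now fix the graph, the channel and arbitrary nonnegative real costs, and let $\gamma=\Gamma-\Gamma_{\min}$ tend to zero. Implied constants may depend on these fixed data. We assume that $C(\Gamma)\to0$.

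Call an edge or a state *critical* if it lies on a cycle of mean cost $\Gamma_{\min}$. Subtract $\Gamma_{\min}$ from every cost and add a potential difference, so that the resulting *excess costs* are zero on critical edges and positive elsewhere. Shortest-path potentials make them nonnegative, and a small perturbation along a topological order of the zero-cost strong components gives strict positivity.

Two critical walks of equal length from the same state emit the same sequence of rows of $W$. Otherwise, they would extend to closed critical walks of a common length and give a positive rate at cost $\Gamma_{\min}$.

Let $\ell_0$ be a common multiple of the lengths of all simple cycles. Attach a clock modulo $\ell_0$ to the state, and keep the part of this graph that is reachable from the initial state. It is strongly connected. Each critical vertex determines a *pattern* $\sigma=(\sigma_t)_{t\bmod\ell_0}$, the rows emitted by the critical walks that leave it. The pattern is constant along critical edges.

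An *excursion* is a walk of noncritical edges between critical vertices, with no critical vertex in its interior. Its *reward* is one if its two end patterns differ. If both equal $\sigma$, its reward is the probability that some output $Y_t$ of the excursion lies outside the support of $\sigma_t$. Define
$$
\alpha=\max\frac{\text{total reward}}{\text{total excess cost}},
$$
over the closed walks of positive excess cost through a critical vertex.

The maximum is attained. Indeed, contracting the critical components and decomposing into simple cycles bounds the number of excursions, and hence the reward. If the supremum is positive, near-optimal cycles then have bounded excess cost, which leaves finitely many choices of excursions.

If $\alpha=0$, there is only one pattern $\sigma$, and $D(W(\cdot|s)\|\sigma_t)$ is finite at every vertex $(s,t)$. In that case, define
$$
\beta=\max_c\frac{\sum_{(s,t)\in c}D(W(\cdot|s)\|\sigma_t)}{\text{excess cost of }c},
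$$
over the simple cycles $c$ of positive excess cost. An empty maximum is zero in both definitions.

**Theorem 4.** *Suppose that $C(\Gamma)\to0$ as $\Gamma\downarrow\Gamma_{\min}$. Then*
$$
C(\Gamma_{\min}+\gamma)=\begin{cases}\alpha\gamma\log(1/\gamma)+O(\gamma),&\alpha>0,\\ \beta\gamma+o(\gamma),&\alpha=0.\end{cases}
$$

*Proof.* An admissible $N$-letter input has expected excess cost at most $N\gamma+O(1)$.

*Upper bound for $\alpha>0$.* Use a hidden Markov test distribution $Q$ whose modes are the patterns and one free mode. In mode $\sigma$, the output at time $t$ has law $\sigma_t$, and the next mode is free with probability $\gamma$ and unchanged otherwise. In the free mode, the output and the next mode are uniform. The initial mode is also uniform.

Given a walk $s$ and an output $y$, flag each excursion that changes the pattern or produces an output outside the pattern's support. Bound $Q(y)$ below by the term of one mode sequence. This sequence is free on flagged excursions, before the first critical vertex and after the last one. Elsewhere it equals the current pattern. For $\gamma\le1/2$,
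$$
\log\frac{W_s(y)}{Q(y)}\le(1+\#\text{flags})\log\frac1\gamma+2N\gamma+O(1+\#\text{noncritical steps}).
$$
The expected number of flags is the total reward of $s$. Closing the walk by a bounded path shows that this is at most $\alpha$ times its excess cost, plus $O(1)$. The number of noncritical steps is at most a constant times the excess cost. Averaging over $s$, dividing by $N$ and letting $N\to\infty$ gives the upper bound.

*Lower bound for $\alpha>0$.* Take a maximizing closed walk, with $j$ excursions and excess cost $k^*$, and let $T=\lceil k^*/(j\ell_0\gamma)\rceil$. Insert $\tau$ closed critical walks of length $\ell_0$ before each excursion and $T-\tau$ after it. The shifts $\tau$ are independent and uniform on $\{1,\dots,T\}$. The resulting walk has a deterministic length between $k^*/\gamma$ and $k^*/\gamma+O(1)$, so repeating it meets the budget.

If an excursion changes the pattern, the row sequences for two shifts $\tau,\tau'$ differ in at least $|\tau-\tau'|-O(1)$ places. By the Bhattacharyya bound, the maximum-likelihood error in estimating $\tau$ has a geometric tail, so $H(\tau|Y)=O(1)$. If the excursion preserves the pattern and has reward $\rho$, then with probability $\rho$ an unsupported output confines $\tau$ to $O(1)$ values. Thus $H(\tau|Y)\le(1-\rho)\log T+O(1)$.

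The excursions occupy disjoint deterministic frames, so each repetition carries at least $\alpha k^*\log T-O(1)$ nats. Dividing by its length gives the lower bound.

*The case $\alpha=0$.* The test distribution $\prod_t\sigma_t$ and a cycle decomposition give $C\le\beta\gamma$. If $\beta>0$, let $s$ be a closed walk from a critical vertex that traverses a maximizing cycle $j$ times. Send $s$ with probability $a$, and otherwise send a closed critical walk of the same length. As $a\to0$, the mutual information is at least $a[D(W_s\|\prod_t\sigma_t)-o(1)]$, while the expected excess cost is $a$ times that of $s$. Letting $a\to0$ and then $j\to\infty$ gives the slope $\beta$. ∎

## VI. An Example: Binary Symmetric Channel

Consider the graph of [1, Sec. IV], with states $0,1$ and edges $00$, $01$ and $10$. Let $W$ be a binary symmetric channel with crossover probability $0<p<1/2$. The quality of the Markov bounds depends on which of the two cycles is cheaper.

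Suppose first that $2k(0|0)\le k(1|0)+k(0|1)$, as in the numerical example of [1]. Take independent blocks of $m+1$ states from a maximizer of (3), and insert a $0$ after each block. This respects the graph and does not increase the mean cost, so
$$
U_m\le\Big(1+\frac1{m+1}\Big)C .
$$

Suppose instead that the loop costs one and the other two edges are free. Then $\Gamma_{\min}=0$. A walk is determined by the times at which it uses the loop, so $C\le h(\Gamma)$ for $\Gamma\le1/2$. The two alternating sequences give two patterns, and every use of the loop exchanges them. Theorem 4 applies with $\alpha=1$ and gives, for every fixed $p$,
$$
C(\Gamma)=\Gamma\log(1/\Gamma)+O(\Gamma).
$$

Now evaluate (3) at the alternating sequence with a uniform phase. Put $\vartheta=1-2p$, and let $\pi$ be the posterior probability of one phase given $Y^m$. Pinsker's inequality gives $U_m\ge2\vartheta^2\,\mathbb E[\pi(1-\pi)]$. Since $\mathbb E\sqrt{\pi(1-\pi)}=\frac12(1-\vartheta^2)^{m/2}$, Jensen's inequality yields
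$$
U_m\ge\tfrac12\vartheta^2(1-\vartheta^2)^m\qquad\text{for every }\Gamma>0. \tag{14}
$$
Hence $U_m/C\to\infty$ as $\Gamma\to0$ for every fixed memory, including the unit memory of [1].

Finally, take $\Gamma=1/n$, $m_0=\lfloor n/(20\log n)\rfloor$ and $\vartheta^2=1/(m_0+1)$. For large $n$ and all $m\le m_0$, inequality (14) gives
$$
U_m\ge\frac1{2e(m_0+1)}>\frac{2\log n+3}{n}\ge2C+\frac1n .
$$
To match Theorem 3 on this channel, even with $\epsilon=1$, a Markov test distribution needs memory greater than $m_0$. Its transition table then has $2^{\Omega(n/\log n)}$ entries, whereas Theorem 3 uses $\exp((\log n)^{O(1)})$ operations.

## VII. Conclusions

We determined the sharp worst-case gap of the Markov dual bounds for communication via sensing. We then introduced a cycle bound on variable-length segments. For integer costs and alphabet sizes at most $n$, it is within a factor $1+\epsilon$ of the capacity, up to an additive $1/n$, and can be computed in randomized quasi-polynomial time for fixed $\epsilon$. We also found the leading term of the capacity near the minimum cost when the capacity vanishes there.

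The exponent in Theorem 3 is large, and we do not propose the algorithm as a practical one. We leave open whether the same guarantee can be obtained deterministically or in polynomial time.
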